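\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimisation via integration finds local minimisers\\ of generic discontinuous additive risks}
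\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the gradient-free algorithm of Andrieu, Chopin, Fincato and Gerber, which alternates a Bayesian update with a projection onto Gaussian distributions of variance $\gamma_n\asymp n^{-\beta}$, $0<\beta<1$. For discontinuous objectives, the existing guarantee is that a smoothed gradient vanishes along a subsequence. We determine where the algorithm goes when the objective is a finite sum of terms, each smooth on both sides of a hypersurface. Jumps and non-convex kinks are allowed. We assume transversality and non-degeneracy conditions, which hold after almost every shift of the thresholds and almost every linear tilt. Then, from almost every starting point, a bounded run converges to a strict local minimiser of the objective itself, and every local minimiser attracts an open set of starting points. When the limit is a point of discontinuity, the objective gap is asymptotic to an explicit constant times $\sqrt{\gamma_n\log(1/\gamma_n)}$. Bounded runs of the Monte Carlo implementation converge in the same way, almost surely and from every starting point, if the sample size grows at a large enough polynomial rate. An example shows that additivity cannot be dropped.
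\end{abstract}

\noindent\textbf{Keywords:} Gradient-free optimisation, Discontinuous objectives, Smoothing, Saddle point avoidance

\medskip
Notation is collected in Appendix~\ref{sec:notation}.

\section{Introduction}

\subsection{Motivation}

Let $l\colon\R^d\to\R$ be an objective that can be evaluated but may be discontinuous, such as an empirical classification error. \citet{ACFG24} proposed to minimise it by integration. Write $\pi_{\theta,\gamma}$ for the density of $\mathcal N(\theta,\gamma\mathbf I_d)$. Their ideal algorithm multiplies $\pi_{\theta_n,\gamma_n}$ by $e^{-l}$, moves the Gaussian to the mean of the resulting posterior, and reduces its variance:
\begin{equation}\label{eq:ideal}
\theta_{n+1}=T_{\gamma_n}(\theta_n),\qquad
T_\gamma(\theta):=\frac{\int x\,e^{-l(x)}\pi_{\theta,\gamma}(x)\,\mathrm dx}{\int e^{-l(x)}\pi_{\theta,\gamma}(x)\,\mathrm dx}.
\end{equation}
The Monte Carlo implementation draws independent standard Gaussian vectors $Z_n^i$ and sets
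\begin{equation}\label{eq:mc}
\theta_{n+1}=\frac{\sum_{i=1}^{N_n}X_n^i\,e^{-l(X_n^i)}}{\sum_{i=1}^{N_n}e^{-l(X_n^i)}},\qquad X_n^i=\theta_n+\sqrt{\gamma_n}\,Z_n^i.
\end{equation}
Throughout, $\gamma_n=\gamma_0(1+n)^{-\beta}$ with $\gamma_0>0$ and $\beta\in(0,1)$.

The map $T_\gamma$ is a gradient step on a Laplace functional of $l$:
\[
T_\gamma(\theta)=\theta-\gamma\nabla l_\gamma(\theta),\qquad l_\gamma(\theta):=-\log\int e^{-l(x)}\pi_{\theta,\gamma}(x)\,\mathrm dx .
\]
With $l_n:=l_{\gamma_n}$, \citet[Theorem 1]{ACFG24} deduce under weak assumptions that $\liminf_n\|\nabla l_n(\theta_n)\|=0$.

The algorithm is meant to find local minimisers, and this result leaves three questions open. Do the iterates converge? Is the limit a local minimiser of $l$? Does $l(\theta_n)$ approach the value of $l$ at the limit? The last question is specific to discontinuous objectives. For $l(x)=-x+\ind\{x>0\}$, the function $l_\gamma$ has a stationary point at the foot of the jump and another at its top. Both tend to $0$, but only the first has the right objective value. We answer the three questions for generic objectives with the additive form of an empirical risk.

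\subsection{Convergence to local minimisers}

We consider objectives
\begin{equation}\label{eq:class}
l(x)=f(x)+\sum_{j=1}^M f_j(x)\,\ind\{g_j(x)>0\},\qquad f,f_j,g_j\in C^\infty(\R^d),
\end{equation}
such that $l(x)\ge -C(1+\|x\|)$ for some $C$. We call $\Sigma_j=\{g_j=0\}$ a \emph{wall}. On $\Sigma_j$ we give the $j$th term the value $\min\{f_j,0\}$, which makes $l$ lower semi-continuous. At a point $\theta\in\Sigma_j$, the wall is
\begin{itemize}
\item a \emph{jump} if $f_j(\theta)\neq0$;
\item a \emph{kink} if $f_j$ vanishes on $\Sigma_j$ near $\theta$;
\item a \emph{crossing} otherwise.
\end{itemize}
We make two assumptions.
\begin{description}
\item[(A1)] At every $\theta$, the vectors $\nabla g_j(\theta)$ for the walls through $\theta$, together with the vectors $\nabla f_j(\theta)$ for the crossings at $\theta$, are linearly independent.
\item[(A2)] All critical pairs of $l$ are non-degenerate, in the sense of Definition~\ref{def:critical}.
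\end{description}
Under (A1), a crossing is a place where a jump changes sign. In the absence of walls, (A2) says that $l$ is a Morse function.

\begin{thm}\label{thm:main}
Let $l$ be of the form \eqref{eq:class} and satisfy \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}
\item For Lebesgue-almost every $\theta_0$, the following holds. If the sequence \eqref{eq:ideal} is bounded, then it converges to a strict local minimiser $\theta_*$ of $l$, $\nabla l_n(\theta_n)\to0$, and
\begin{equation}\label{eq:rate}
l(\theta_n)=l(\theta_*)+\mu_*\sqrt{\gamma_n\log(1/\gamma_n)}+O(\sqrt{\gamma_n}).
\end{equation}
Here $\mu_*$ is the sum of the absolute Lagrange multipliers of the jumps at $\theta_*$. It is positive if and only if $l$ is discontinuous at $\theta_*$.
\item Every local minimiser of $l$ is the limit of \eqref{eq:ideal} for a non-empty open set of starting points.
\item Let $N_n=\lceil(1+n)^\alpha\rceil$ with $\alpha>\max\{1+\beta/2,\,4\beta\}$. For every $\theta_0$, the conclusions of part 1 hold for \eqref{eq:mc}, almost surely on the event that this sequence is bounded.
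\end{enumerate}
\end{thm}

Thus a point attracts a set of positive measure under \eqref{eq:ideal} exactly when it is a local minimiser. The assumptions are generic (Proposition~\ref{prop:generic}), which gives the following statement. Call $\varrho\colon\R\to\R$ a \emph{piecewise smooth loss} if it has finitely many breakpoints, agrees with a $C^\infty(\R)$ function on each interval that they delimit, and equals the smaller one-sided limit at each breakpoint. The $0$--$1$, hinge, ramp, quantile and truncated quadratic losses are examples.

\begin{corollary}\label{cor:risk}
Let $f,h_1,\dots,h_m\in C^\infty(\R^d)$ and let $\varrho_1,\dots,\varrho_m$ be piecewise smooth losses, with $f$ and the $\varrho_i$ bounded below. For almost every $b\in\R^m$, and then almost every $v\in\R^d$, the conclusions of Theorem~\ref{thm:main} hold for
\[
l(x)=f(x)+\inner vx+\sum_{i=1}^m\varrho_i\big(h_i(x)-b_i\big).
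\]
\end{corollary}

Section~\ref{sec:examples} gives conditions under which runs are automatically bounded. It also shows that one product of two indicators in \eqref{eq:class} can make an open set of runs converge to a point that is not a local minimiser.

The difficulty is that the algorithm has no limiting smooth dynamics to linearise. Near a critical point, the curvature of $l_\gamma$ is of order $1$ along the walls, $\gamma^{-1/2}$ across a kink, and $\gamma^{-1/2}\sqrt{\log(1/\gamma)}$ across a jump. These estimates hold only in a thin region that moves and shrinks with $\gamma$. We first use the approximate dilation invariance of $l$ near the walls to show that lowering the variance costs a summable amount of energy. We then show that a run does not have enough energy left to keep leaving one of these regions. Finally, we compare two runs inside such a region to exclude the unstable ones.

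\subsection{Links to other optimisation schemes}

Smoothing methods for discontinuous functions go back to \citet{GN77} and \citet{ENW95}, and their guarantees concern stationarity for the smoothed functions. \citet{ACFG25} obtain $\nabla l_n(\theta_n)\to0$ along the whole sequence. For discontinuous $l$ they need a step size much smaller than the variance, which excludes \eqref{eq:ideal}, and they leave \eqref{eq:mc} open. \citet{MZ26} treat Borel objectives with an unbiased gradient estimator, and obtain a subsequence that converges to a mollifier-stationary point. These results apply to more objectives than Theorem~\ref{thm:main}, but do not separate minimisers from saddle points or from the top of a jump. Recursion \eqref{eq:mc} is also known as consensus hopping, or model predictive path integral control. See \citet{FHKM26} and \citet{FB26} for its approximation of global minimisers.

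For smooth objectives, avoidance of saddle points is due to \citet{Pem90} for stochastic recursions and to \citet{LSJR16} for gradient descent. \citet{MB26} cover vanishing step sizes with a non-autonomous centre-stable theorem. The closest results to ours are those of \citet{DD22}, \citet{BHS24} and \citet{DDJ25}. They show that proximal or perturbed subgradient methods reach local minimisers of generically tilted tame objectives that are weakly convex or Clarke regular, and continuous on their domain. We borrow from them, and from \citet{SR79}, the idea of combining a generic perturbation with an analysis along an active manifold. Their assumptions exclude jumps and concave kinks.

Direct search for discontinuous functions is analysed by \citet{VC12}. \citet{ABB25} obtain local optimality by adding a step that makes the evaluations dense near the limit. Recursions \eqref{eq:ideal} and \eqref{eq:mc} have no such step and no acceptance test. Our use of an indefinite quadratic form to detect instability is a classical device in dynamics \citep{Lew80}.

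\subsection{Organisation of the paper}

Section~\ref{sec:objectives} defines critical points and shows that (A1) and (A2) are generic. Section~\ref{sec:laplace} contains the estimates on $l_\gamma$. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Section~\ref{sec:examples} treats affine scores and gives the counterexample, and Section~\ref{sec:discussion} discusses what remains open.

\section{Results on piecewise smooth objectives}\label{sec:objectives}

\subsection{Local coordinates and critical points}

Assume (A1) and fix $\theta_*\in\R^d$. Let $\cJ$, $\cK$ and $\cC$ index the jumps, kinks and crossings at $\theta_*$, and let $\cA$ be their union. Put $\nu_j=\nabla g_j/\|\nabla g_j\|$ and, for $s\in\{-1,1\}^{\cJ}$,
\[
F=f+\sum_{j\colon g_j(\theta_*)>0}f_j,\qquad F_s=F+\sum_{j\in\cJ\colon s_j=1}f_j .
\]
The vector $s$ selects one side of each jump. It selects the low side of $\Sigma_j$ when $s_jf_j(\theta_*)<0$.

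We use coordinates $y=(t,z)$ near $\theta_*$. The vector $t$ consists of the signed distances $t_j$ to $\Sigma_j$, $j\in\cA$, positive where $g_j>0$, and of the functions $\hat t_j=f_j$, $j\in\cC$. The vector $z$ is the orthogonal projection of $x-\theta_*$ onto the tangent space of $S=\{t=0\}$ at $\theta_*$, written in an orthonormal basis. By (A1) these are smooth coordinates. Either block may be empty. We denote the inverse map by $x=\psi(y)$, write $F_s(t,z)$ for $F_s(\psi(t,z))$, and do the same for $f_j$. Finally, $a_j(z)$ is the value of $\inner{\nabla f_j}{\nu_j}$ at $\psi(0,z)$. For a kink, $\nabla f_j=a_j\nu_j$ on $S$.

\begin{definition}\label{def:critical}
The pair $(\theta_*,s)$ is \emph{critical}, and $\theta_*$ is a \emph{critical point}, if
\begin{equation}\label{eq:kkt}
\nabla F_s+\sum_{j\in\cJ\cup\cC}\mu_j\nu_j+\sum_{j\in\cK\cup\cC}p_j\nabla f_j=0\quad\text{at }\theta_*
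\end{equation}
for some $p_j\in[0,1]$ and $\mu_j\in\R$ with $\mu_jf_j(\theta_*)\ge0$. The pair is \emph{non-degenerate} if
\begin{enumerate}
\item $\mu_j\neq0$ for $j\in\cJ$;
\item $0<p_j<1$ and $\nabla f_j(\theta_*)\ne0$ for $j\in\cK\cup\cC$;
\item $H_z:=\partial_z^2F_s(0,0)$ is invertible.
\end{enumerate}
It is \emph{stable} if, in addition, $s$ selects the low side of every jump, $a_j(0)>0$ for $j\in\cK$, $\cC=\emptyset$, and $H_z$ is positive definite. In that case we put $\mu_*=\sum_{j\in\cJ}|\mu_j|$.
\end{definition}

In coordinates, \eqref{eq:kkt} says that, at the origin,
\begin{equation}\label{eq:kktchart}
\partial_zF_s=0,\quad \partial_{t_j}F_s=-\mu_j\ \ (j\in\cJ\cup\cC),\quad \partial_{t_j}F_s=-p_ja_j\ \ (j\in\cK),\quad \partial_{\hat t_j}F_s=-p_j\ \ (j\in\cC).
\end{equation}
In particular, the multipliers of a non-degenerate pair are unique.

\begin{lemma}\label{lem:isolated}
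Under \textup{(A1)} and \textup{(A2)}, critical points are isolated. If $(\theta_*,s)$ is stable, then $\theta_*$ is a strict local minimiser of $l$, and $l(\theta_*)=F_s(\theta_*)$.
\end{lemma}

\begin{proof}
Let $\theta^k\to\theta_*$ be critical points. Their equations \eqref{eq:kkt} can be written as
\[
\nabla F+\sum_{j\in\cA}(p_j^k\nabla f_j+\mu_j^k\nu_j)=0\quad\text{at }\theta^k,\qquad p_j^k\in[0,1].
\]
Here $\mu_j^k=0$ unless $\Sigma_j$ is a jump or a crossing at $\theta^k$, and $p_j^k\in\{0,1\}$ unless it is a kink or a crossing at $\theta^k$. The $\mu_j^k$ are bounded because the $\nu_j$ are independent. Along a subsequence the coefficients converge, and their limits define a critical pair $(\theta_*,s)$. Conditions 1 and 2 of Definition~\ref{def:critical} then force $\theta^k\in S$ for large $k$. So $\theta^k$ is a stationary point of $F_s|_S$, and condition 3 gives $\theta^k=\theta_*$.

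Now let $(\theta_*,s)$ be stable, and consider points close to $\theta_*$. If $s_jt_j<0$ for some $j\in\cJ$, then $l\ge F_s(\theta_*)+c$ with $c>0$. Otherwise $l=F_s+\sum_{j\in\cK}f_j\ind\{t_j>0\}$, and \eqref{eq:kktchart} gives
\begin{equation}\label{eq:growth}
l=F_s(0,z)+\sum_{j\in\cJ}|\mu_jt_j|+\sum_{j\in\cK}a_j(0)\big(\max\{t_j,0\}-p_jt_j\big)+O(\|t\|\,\|y\|).
\end{equation}
This equals $F_s(\theta_*)$ at the origin and is at least $F_s(\theta_*)+c\|z\|^2+c\|t\|$ near it.
\end{proof}

\subsection{Genericity}

\begin{prop}\label{prop:generic}
\begin{enumerate}
\item Let $f,h_i,f_j,g_j$ be smooth and let the $\varrho_i$ be piecewise smooth losses. Then \textup{(A1)} holds for $f+\sum_i\varrho_i(h_i-b_i)$ for almost every $b$, and for $f+\sum_j(f_j-c_j)\ind\{g_j>b_j\}$ for almost every $(b,c)$.
\item If $l$ satisfies \textup{(A1)}, then $l+\inner v\cdot$ satisfies \textup{(A1)} and \textup{(A2)} for almost every $v$.
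\end{enumerate}
\end{prop}

\begin{proof}
A loss with breakpoints $\tau_k$ and pieces $\varrho^k$ can be written as $\varrho^0+\sum_k(\varrho^k-\varrho^{k-1})\ind\{\cdot>\tau_k\}$. The first function is therefore of the form \eqref{eq:class}, with walls $\{h_i=b_i+\tau_k\}$ and no crossings. Walls with the same $i$ are disjoint. Part 1 follows from Sard's theorem, applied to every subfamily of the $h_i$, respectively of the $g_j$ and $f_j$.

For part 2, note that a tilt does not affect (A1). The points with given sets $\cJ,\cK,\cC$ and given signs of the other $g_j$ form a manifold $S$, of codimension $k$ say. There are finitely many such manifolds. Fix one, fix $s$, and consider
\[
S\times\R^k\ni(x,\lambda)\mapsto-\nabla F_s(x)-\sum_{j\in\cA}\lambda_j\nu_j(x)-\sum_{j\in\cC}\hat\lambda_j\nabla f_j(x)\in\R^d .
\]
A critical pair $(x,s)$ of $l+\inner v\cdot$ gives a preimage of $v$. Condition 3 holds when $v$ is a regular value, hence for almost every $v$. If condition 1 or 2 fails, some coordinate of $\lambda$ equals $0$, $1$ or $\inner{\nabla f_j(x)}{\nu_j(x)}$. Then $v$ lies in one of finitely many smooth images of manifolds of dimension $d-1$, which are null sets.
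\end{proof}

Corollary~\ref{cor:risk} follows from this proposition and Theorem~\ref{thm:main}.

\section{Laplace functionals}\label{sec:laplace}

From now on $\sigma=\sqrt\gamma$, $L=\log(1/\sigma)$, $R=\sqrt{2L}$ and $u=e^{-l_\gamma}=\E\,e^{-l(\theta+\sigma Z)}$, where $Z$ is standard Gaussian. We write $\tO(a)$ for a quantity bounded by $CL^Ca$ for small $\sigma$. For $\theta$ in a compact set, the event $\|Z\|>L$ contributes less than any power of $\sigma$ to the integrals below, because $l(x)\ge-C(1+\|x\|)$.

\subsection{A descent lemma with varying variance}

\begin{lemma}\label{lem:basic}
For every $\gamma>0$, $T_\gamma$ is a diffeomorphism of $\R^d$, and for all $\theta,\varepsilon\in\R^d$
\begin{equation}\label{eq:descent}
l_\gamma\big(T_\gamma(\theta)+\varepsilon\big)\le l_\gamma(\theta)-\frac\gamma2\|\nabla l_\gamma(\theta)\|^2+\frac{\|\varepsilon\|^2}{2\gamma}.
\end{equation}
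On compact sets and for $\sigma\le1$, we have $u\asymp1$, $\|\nabla l_\gamma\|\le C/\sigma$ and $\|\nabla^2l_\gamma\|+\|\partial_\sigma\nabla l_\gamma\|\le C/\sigma^2$.
\end{lemma}

\begin{proof}
The map $T_\gamma$ is the gradient of $\theta\mapsto\gamma\log\int\exp\{\inner\theta x/\gamma-\|x\|^2/(2\gamma)-l(x)\}\,\mathrm dx$. This function is superlinear, since the integrand is positive everywhere. Its Hessian is the posterior covariance divided by $\gamma$, which is positive definite. So $T_\gamma$ is a diffeomorphism. It also follows that $\nabla^2l_\gamma\le\mathbf I_d/\gamma$, which is the descent lemma of \citet{ACFG24} and gives \eqref{eq:descent}. We have $u\asymp1$ because $l$ is locally bounded, and the other bounds follow by differentiating the Gaussian kernel.
\end{proof}

Differentiating the kernel gives only $|\partial_\sigma l_\gamma|\le C/\sigma$, which is not integrable at $0$. The next lemma shows that this derivative is large only where the gradient is large.

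\begin{lemma}\label{lem:dilation}
Assume \textup{(A1)}, or that all the $g_j$ are affine and non-constant. Then, uniformly on compact sets,
\[
|\partial_\sigma l_\gamma(\theta)|=\tO\big(1+\|\nabla l_\gamma(\theta)\|\big).
\]
\end{lemma}

\begin{proof}
Let $I$ index the walls that meet $\Ball(\theta,\sigma L)$. For small $\sigma$ they have a common point $x_0$ with $\|x_0-\theta\|\le C\sigma L$. Under (A1), we see this by covering the compact set with finitely many charts and setting the coordinates $t_j$, $j\in I$, to zero. In the affine case, an inconsistent linear system has its residual bounded below, and the distance to the solutions of a consistent one is at most a constant times the residual. Define
\[
\hat l(x)=f(x_0)+\sum_{j\notin I}f_j(x_0)\ind\{g_j(\theta)>0\}+\sum_{j\in I}f_j(x_0)\ind\{\inner{\nabla g_j(x_0)}{x-x_0}>0\}.
\]
On $\Ball(\theta,\sigma L)$ we have $l=\hat l+\tO(\sigma)$ outside finitely many slabs of width $\tO(\sigma^2)$. Hence
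\begin{equation}\label{eq:cone}
\E\big[(1+\|Z\|^2)\,|e^{-l}-e^{-\hat l}|(\theta+\sigma Z)\big]=\tO(\sigma).
\end{equation}

Keep $x_0$ and $\hat l$ fixed, and let $\mathcal D=\sigma\partial_\sigma+\inner{\theta-x_0}{\nabla_\theta}$. Since $\hat l$ is invariant under dilations about $x_0$, we have $\mathcal D\int e^{-\hat l}\pi_{\theta,\gamma}=0$. Moreover
$|\mathcal D\pi_{\theta,\gamma}(x)|\le CL(1+\|x-\theta\|^2/\gamma)\pi_{\theta,\gamma}(x)$. So \eqref{eq:cone} gives $\mathcal Du=\tO(\sigma)$. Dividing by $\sigma u$ proves the lemma.
\end{proof}

To treat \eqref{eq:ideal} and \eqref{eq:mc} together, we consider sequences satisfying
\begin{equation}\label{eq:perturbed}
\theta_{n+1}=T_{\gamma_n}(\theta_n)+\varepsilon_n,\qquad\|\varepsilon_n\|^2\le\sigma_n^3/n .
\end{equation}
Note that $\|\varepsilon_n\|=o(\gamma_n)$. We write $G_n=\|\nabla l_n(\theta_n)\|$.

\begin{prop}\label{prop:energy}
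Under the assumptions of Lemma~\ref{lem:dilation}, let $D$ be a closed ball. If $n$ is large enough, \eqref{eq:perturbed} holds and $\theta_n,\theta_{n+1}\in D$, then
\begin{equation}\label{eq:energy}
l_{n+1}(\theta_{n+1})\le l_n(\theta_n)-\tfrac14\gamma_nG_n^2+\tO(\sigma_n/n),
\end{equation}
with constants that do not depend on the sequence.
\end{prop}

\begin{proof}
We have $\sigma_n-\sigma_{n+1}\le C\sigma_n/n$. By Lemma~\ref{lem:basic}, for $\sigma\in[\sigma_{n+1},\sigma_n]$,
\[
\|\nabla l_\gamma(\theta_{n+1})\|\le G_n+C\|\theta_{n+1}-\theta_n\|/\gamma_n+C/(n\sigma_n)\le C(1+G_n).
\]
Lemma~\ref{lem:dilation} and Young's inequality give
\[
l_{n+1}(\theta_{n+1})-l_n(\theta_{n+1})\le\tO(\sigma_n/n)(1+G_n)\le\tfrac14\gamma_nG_n^2+\tO(\sigma_n/n+n^{-2}).
\]
Add \eqref{eq:descent}, and use $1/n\le C\sigma_n$.
\end{proof}

\subsection{Points where the smoothed gradient is small}

In the rest of this section we assume (A1) and (A2). For a point $\theta=\psi(t,z)$ near $\theta_*$, put $w=t/\sigma$. Let $\bar w$ collect the coordinates of $w$ other than $w_j$, $j\in\cJ$, and define $\bar t$ likewise.

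\begin{lemma}\label{lem:small}
Consider a sequence along which $\theta\to\theta_*$ and $\sigma\to0$.
\begin{enumerate}
\item Eventually, $e^{-w_j^2/2}\le C\sigma(1+\|\nabla l_\gamma(\theta)\|)$ for $j\in\cJ$.
\item Suppose that $\nabla l_\gamma(\theta)\to0$. Along a subsequence, $s=(\operatorname{sign}w_j)_{j\in\cJ}$ is constant, the pair $(\theta_*,s)$ is critical, $\bar w$ is bounded, and $|w_j|=R+O(1/R)$ for $j\in\cJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth cutoff with small support, equal to $1$ near $\theta_*$. Let $l^{(j)}$ denote $l$ without its $j$th term. The distributional gradient of $\chi e^{-l}$ is its pointwise gradient plus the surface terms $\chi e^{-l^{(j)}}(e^{-f_j}-1)\nu_j\,\mathrm dS$ on $\Sigma_j$, $j\in\cA$. Therefore
\[
\nabla l_\gamma(\theta)=\nabla F(\theta_*)+\sum_{j\in\cA}\Big(P_j\nabla f_j(\theta_*)+\int_{\Sigma_j}\nu_j\,\mathrm d\lambda_j\Big)+o(1),
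\]
where $P_j$ is the posterior probability of $\{g_j>0\}$ and $\mathrm d\lambda_j=u^{-1}\chi e^{-l^{(j)}}(1-e^{-f_j})\pi_{\theta,\gamma}\,\mathrm dS$.

Let $x_j$ be the point of $\Sigma_j$ nearest to $\theta$. For $x\in\Sigma_j$ in the support of $\chi$, we have $\|x-\theta\|^2-t_j^2\asymp\|x-x_j\|^2$. Hence
\[
\int_{\Sigma_j}\chi\,\pi_{\theta,\gamma}\,\mathrm dS\asymp\sigma^{-1}e^{-w_j^2/2},\qquad
\int_{\Sigma_j}\|x-x_j\|^i\chi\,\pi_{\theta,\gamma}\,\mathrm dS\le C\sigma^{i-1}e^{-w_j^2/2}\quad(i=1,2).
\]
Since $(1-e^{-f_j})/f_j\asymp1$, the total mass $\Lambda_j$ of $\lambda_j$ satisfies
\begin{equation}\label{eq:mass}
\Lambda_j=\big(c_jf_j(x_j)/\sigma+O(1)\big)e^{-w_j^2/2},\qquad c_j\asymp1.
\end{equation}
Also $\int\|x-x_j\|\,\mathrm d|\lambda_j|\le C(|f_j(x_j)|+\sigma)e^{-w_j^2/2}\le C\sigma(1+|\Lambda_j|)$. It follows that
\[
\nabla l_\gamma(\theta)=\nabla F(\theta_*)+\sum_{j\in\cA}\big(P_j\nabla f_j(\theta_*)+\Lambda_j\nu_j(\theta_*)\big)+o\Big(1+\sum_{j\in\cA}|\Lambda_j|\Big).
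\]
The $\nu_j(\theta_*)$ are independent, so $|\Lambda_j|\le C(1+\|\nabla l_\gamma(\theta)\|)$. With \eqref{eq:mass}, this proves part 1.

For part 2, pass to a subsequence along which $P_j\to p_j$ and $\Lambda_j\to\mu_j$. Note that $P_j-\ind\{w_j>0\}\to0$ whenever $|w_j|\to\infty$. For a jump, $|w_j|\to\infty$ by part 1, so the sign of $w_j$ is eventually a constant $s_j$ and $p_j=\ind\{s_j=1\}$. Also $\mu_jf_j(\theta_*)\ge0$ by \eqref{eq:mass}. For a kink, $\lambda_j=0$. Thus $(\theta_*,s)$ is critical, and it is non-degenerate by (A2).

For $j\in\cK\cup\cC$, the inequalities $0<p_j<1$ show that $w_j$ is bounded. For $j\in\cC$, \eqref{eq:mass} then gives $f_j(x_j)=O(\sigma)$, so $\hat w_j$ is bounded. For $j\in\cJ$ we have $\mu_j\ne0$, so $e^{-w_j^2/2}\asymp\sigma$, that is, $w_j^2=R^2+O(1)$.
\end{proof}

\subsection{Expansion near a critical pair}

Fix a critical pair $(\theta_*,s)$, and put $\ell(y)=l_\gamma(\psi(y))$ and $\cL(w,z)=\ell(\sigma w,z)$. Let $\varphi$ and $\Phi$ be the density and distribution function of $\mathcal N(0,1)$. Define
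\begin{align*}
\Psi(\bar w,z)&=\inner{\partial_{\bar t}F_s(0,z)}{\bar w}+\sum_{j\in\cK}a_j(z)\big[w_j\Phi(w_j)+\varphi(w_j)\big]+\sum_{j\in\cC}\big[\hat w_j\Phi(w_j)+a_j(z)\varphi(w_j)\big],\\
\cL_0(w,z)&=F_s(0,z)+\sigma\Psi(\bar w,z)+\sum_{j\in\cJ}\Big[\sigma w_j\partial_{t_j}F_s(0,z)+\big(1-e^{s_jf_j(0,z)}\big)\Phi(-s_jw_j)\Big].
\end{align*}

\begin{lemma}\label{lem:expansion}
There are $\eta,r\in(0,1)$ such that $\cL-\cL_0$ and its first and second derivatives in $(w,z)$ are $O(\sigma^{1+\eta})$, uniformly on the set where $\|z\|\le r$, $\|w\|\le L/2$, and $s_jw_j\ge R-1$ for all $j\in\cJ$.
\end{lemma}

\begin{proof}
We work on the larger set where $\|z\|\le2r$, $\|w\|\le L$ and $s_jw_j\ge R-2$.

\emph{Step 1: values.} Let $x_0=\psi(0,z)$ and $X=\psi(\sigma w,z)+\sigma Z$. When $\|Z\|\le L$,
\[
t(X)/\sigma=W+\tO(\sigma),\qquad W:=w+Dt(x_0)Z,
\]
and $W_j=w_j+\inner{\nu_j(x_0)}Z$ has unit variance. The indicators $\ind\{t_j(X)>0\}$ and $\ind\{W_j>0\}$ differ only when $W_j=\tO(\sigma)$. For $j\in\cJ$ this has probability at most $\sigma^{2-o(1)}$. For $j\in\cK\cup\cC$ it has probability $\tO(\sigma)$, and $f_j(X)=\tO(\sigma)$. So replacing the first indicators by the second changes $u$ by at most $\sigma^{2-o(1)}$.

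Let $E_j=\{s_jW_j<0\}$ for $j\in\cJ$. After the replacement, $l(X)$ becomes
\[
F_s(0,z)-\sum_{j\in\cJ}s_jf_j(0,z)\ind_{E_j}+\sigma Y+\tO\Big(\sigma^2+\sigma\sum_{j\in\cJ}\ind_{E_j}\Big),
\]
where
\[
Y=\inner{\partial_tF_s(0,z)}w+\inner{\nabla F_s(x_0)}Z+\sum_{j\in\cK}a_j(z)W_j\ind\{W_j>0\}+\sum_{j\in\cC}\hat W_j\ind\{W_j>0\}=\tO(1).
\]
We have $\Pb(E_j)=\Phi(-s_jw_j)\le\sigma^{1-o(1)}$. By (A1) there is $c_0\in(0,1)$ with $|\inner{\nu_i(x_0)}{\nu_j(x_0)}|\le c_0$ for $i\ne j$. The Gaussian tail bound for $s_iW_i+s_jW_j$ gives
\[
\Pb(E_i\cap E_j)\le\exp\{-(R-2)^2/(1+c_0)\}=\sigma^{2/(1+c_0)-o(1)}.
\]
Choose $\eta>0$ with $1+2\eta<2/(1+c_0)$. Then
\[
e^{F_s(0,z)}u=1-\sigma\E Y+\sum_{j\in\cJ}\big(e^{s_jf_j(0,z)}-1\big)\Phi(-s_jw_j)+O(\sigma^{1+2\eta}).
\]
Since $\E[Z\ind\{W_j>0\}]=\varphi(w_j)\nu_j(x_0)$, we have $\E Y=\Psi(\bar w,z)+\sum_{j\in\cJ}w_j\partial_{t_j}F_s(0,z)$. Taking logarithms gives $\cL-\cL_0=O(\sigma^{1+2\eta})$.

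\emph{Step 2: derivatives of every order are bounded, uniformly in $\sigma$.} This is clear for $\cL_0$. For $\cL$, it suffices to treat $u$, as $u\asymp1$. Take a cutoff $\chi$ supported in a small chart with convex coordinate domain, and take $r$ so small that $\chi=1$ on a neighbourhood of the points considered. The contribution of $(1-\chi)e^{-l}$ to $u$ is exponentially small, with all its derivatives. With $q=((\chi e^{-l})\circ\psi)\,|\det D\psi|$, the rest is
\[
\iint q(\sigma w',z+\sigma\zeta)\;\pi_{0,1}\Big(\frac{\psi(\sigma w',z+\sigma\zeta)-\psi(\sigma w,z)}{\sigma}\Big)\,\mathrm dw'\,\mathrm d\zeta .
\]
The first factor does not depend on $w$. It has bounded derivatives in $z$, because the walls are the hyperplanes $t_j=0$. The argument of $\pi_{0,1}$ is $B\,(w'-w,\zeta)$, where the matrix $B$ is an average of $D\psi$ along a segment. It is uniformly invertible and has bounded derivatives in $(w,z)$. So each derivative of the integrand is at most $C\exp\{-c\|(w'-w,\zeta)\|^2\}$.

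\emph{Step 3: interpolation.} On balls of radius $r$ we have the Landau--Kolmogorov inequality $\|g\|_{C^2}\le C_k\|g\|_\infty^{1-2/k}\|g\|_{C^k}^{2/k}$. Apply it to $g=\cL-\cL_0$ with $k$ large.
\end{proof}

We now locate the approximate stationary point of $\ell$. By \eqref{eq:kktchart}, the gradient of $\Psi(\cdot,0)$ has the component $a_j(0)(\Phi(w_j)-p_j)$ for each kink, and the two components
\[
\varphi(w_j)\big(\hat w_j-a_j(0)w_j\big)-\mu_j,\qquad\Phi(w_j)-p_j
\]
for each crossing. It has a unique zero $\bar w^*$. The Hessian $\bar H$ at $\bar w^*$ is block diagonal and invertible: a kink contributes $a_j(0)\varphi(w_j^*)$, and a crossing contributes a $2\times2$ block with determinant $-\varphi(w_j^*)^2$.

For $j\in\cJ$ and small $\sigma$, let $r_j>0$ solve
\[
s_j\big(e^{s_jf_j(\theta_*)}-1\big)\varphi(r_j)=\sigma\mu_j .
\]
Both sides have the sign of $f_j(\theta_*)$, so there is a solution. It satisfies $r_j=R+O(1/R)$ and $\mathrm dr_j/\mathrm d\sigma=-1/(\sigma r_j)$. Define $\xi=((\xi_j)_{j\in\cJ},\bar\xi)$ by
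\[
w_j=s_jr_j+\xi_j/R\quad(j\in\cJ),\qquad\bar w=\bar w^*+\bar\xi,
\]
and set
\[
\cB_\epsilon(\sigma)=\{y\colon\|\xi\|\le\epsilon,\ \|z\|\le\epsilon\},\qquad
H_\sigma=\sigma^{-1}\operatorname{diag}\big((-s_j\mu_jR)_{j\in\cJ},\ \bar H\big).
\]
The box $\cB_\epsilon(\sigma)$ is convex. Let $y^\circ(\sigma)$ be its centre, and let $\ell^\circ(\sigma)$ be the value of $\ell$ there. Note that $\|H_\sigma\|=\tO(1/\sigma)$ and $\|H_\sigma^{-1}\|\le C\sigma$.

\begin{prop}\label{prop:box}
For all small $\epsilon$ and $\sigma\le\sigma(\epsilon)$, the following hold with constants independent of $\epsilon$.
\begin{enumerate}
\item On $\cB_\epsilon(\sigma)$,
\[
\nabla\ell=O(\epsilon),\quad\partial_t^2\ell=(\mathbf I+O(\epsilon))H_\sigma,\quad\partial_t\partial_z\ell=O(1),\quad\partial_z^2\ell=H_z+O(\epsilon).
\]
\item We have $\ell^\circ(0+)=F_s(\theta_*)$ and $\mathrm d\ell^\circ/\mathrm d\sigma=\tO(1)$. On $\cB_\epsilon(\sigma)$,
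\begin{align}
\ell(y)-\ell^\circ(\sigma)&=F_s(0,z)-F_s(0,0)+O(\sigma\|\xi\|)+\tO(\sigma\|z\|),\label{eq:value}\\
|\ell(y)-\ell^\circ(\sigma)|&\le C\big(\|\nabla\ell(y)\|^2+\sigma^{1+\eta}\big).\label{eq:pl}
\end{align}
\item There is $\epsilon'>0$ such that $y\in\cB_\epsilon(\sigma)$ whenever $\|y\|$, $\sigma$ and $\|\nabla\ell(y)\|$ are at most $\epsilon'$ and $s_jt_j>0$ for all $j\in\cJ$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\xi$ range over any fixed bounded set, and let $\|z\|\le r$. For $j\in\cJ$,
\[
\varphi(w_j)=\varphi(r_j)e^{-s_j\xi_j}\big(1+O(|\xi_j|/L)\big),
\]
so $\varphi(w_j)$ and $\Phi(-s_jw_j)$ are $O(\sigma)$. Let $\Gamma(\xi)$ have the components $\mu_j(e^{-s_j\xi_j}-1)$, $j\in\cJ$, and $\partial_{\bar w}\Psi(\bar w^*+\bar\xi,0)$. Its only zero is $\xi=0$, where its derivative is invertible. Since $\partial_t=\sigma^{-1}\partial_w$, Lemma~\ref{lem:expansion} gives $\partial_t\partial_z\ell=O(1)$ and
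\begin{align}
\partial_t\ell&=\Gamma(\xi)+O\big(\|z\|+\|\xi\|/L+\sigma^\eta\big),\label{eq:dt}\\
\partial_z^i\ell&=\partial_z^iF_s(0,z)+\tO(\sigma),\qquad i=0,1,2,\label{eq:dz}\\
\sigma\,\partial_t^2\ell&=\operatorname{diag}\Big(\big(-w_j\mu_j[1+O(\|\xi\|+\|z\|)]\big)_{j\in\cJ},\ \partial^2_{\bar w}\Psi(\bar w,z)\Big)+O(\sigma^\eta).\notag
\end{align}
Part 1 follows, and so does $\ell^\circ(0+)=F_s(\theta_*)$. The bound on $\mathrm d\ell^\circ/\mathrm d\sigma$ follows from Lemma~\ref{lem:dilation}, since $\nabla\ell(y^\circ)=O(1)$ and $\mathrm dy^\circ/\mathrm d\sigma=\tO(1)$.

Integrating \eqref{eq:dt} and \eqref{eq:dz} from $y^\circ$ to $y$ gives \eqref{eq:value}. On a small box these two equations also give $\|z\|\le C\|\nabla\ell\|+\tO(\sigma)$ and then $\|\xi\|\le C(\|\nabla\ell\|+\sigma^\eta)$. As $F_s(0,z)-F_s(0,0)=O(\|z\|^2)$, we obtain \eqref{eq:pl}.

If part 3 failed, there would be a sequence of points outside the boxes, with signs $s$, along which $y$, $\sigma$ and $\nabla\ell(y)$ tend to $0$. By Lemma~\ref{lem:small}, $\xi$ is bounded along a subsequence. Then \eqref{eq:dt} gives $\Gamma(\xi)\to0$, so $\xi\to0$, a contradiction.
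\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We assume (A1) and (A2). When $\theta_n$ is close to $\theta_*$, we write $y_n=\psi^{-1}(\theta_n)$.

\subsection{Every bounded run is captured by a critical pair}

\begin{prop}\label{prop:capture}
Let $(\theta_n)$ be bounded and satisfy \eqref{eq:perturbed} for all large $n$. Then $G_n\to0$, and there is a critical pair $(\theta_*,s)$ such that $\theta_n\to\theta_*$ and, for every $\epsilon>0$, $y_n\in\cB_\epsilon(\sigma_n)$ for all large $n$. If this pair is stable, then \eqref{eq:rate} holds.
\end{prop}

\begin{proof}
In this proof, constants may depend on the sequence.

\emph{Step 1: the iterates converge.} The errors in \eqref{eq:energy} are summable, and $l_n(\theta_n)$ is bounded. So $l_n(\theta_n)$ converges and $\sum_n\gamma_nG_n^2<\infty$. In particular $\liminf_nG_n=0$, $\sigma_nG_n\to0$, and for large $n$
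\[
\|\theta_{n+1}-\theta_n\|\le\gamma_n(1+G_n)=o(\sigma_n).
\]
Let $\theta$ be a non-critical point. By Lemma~\ref{lem:small}, there are a ball $U$ centred at $\theta$ and $c>0$ such that $\|\nabla l_\gamma\|\ge c$ on $U$ for small $\gamma$. Hence $\sum_{n\colon\theta_n\in U}\gamma_n(1+G_n)<\infty$. If $\theta$ were an accumulation point, the sequence would eventually come close to $\theta$ with too little length left to leave $U$. This contradicts $\sum_n\gamma_n=\infty$.

So all accumulation points are critical. They form a connected set, as the steps tend to zero. By Lemma~\ref{lem:isolated}, $\theta_n$ converges to some $\theta_*$.

\emph{Step 2: the side of each jump is eventually fixed.} By part 1 of Lemma~\ref{lem:small}, $|t_j(\theta_n)|/\sigma_n\to\infty$ for $j\in\cJ$. The steps are $o(\sigma_n)$, so the sign of $t_j(\theta_n)$ is eventually a constant $s_j$. Since $\liminf_nG_n=0$, part 2 of that lemma shows that $(\theta_*,s)$ is critical.

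By Proposition~\ref{prop:box}, whenever $k$ is large and $G_k$ is small enough, $y_k$ lies in the box and
\begin{equation}\label{eq:good}
|l_k(\theta_k)-\ell^\circ(\sigma_k)|\le C\big(G_k^2+\sigma_k^{1+\eta}\big).
\end{equation}
Thus $\cE_n:=l_n(\theta_n)-F_s(\theta_*)$ tends to $0$. Summing \eqref{eq:energy} gives, for $n<n'\le\infty$,
\begin{equation}\label{eq:summed}
\cE_{n'}+\frac14\sum_{n\le k<n'}\gamma_kG_k^2\le\cE_n+\tO(\sigma_n)\min\Big\{1,\frac{n'-n}n\Big\}.
\end{equation}

\emph{Step 3: the energy that remains.} Suppose that $\cE_n\le\tO(n^{-a})$ for some $a\in[0,\beta/2]$, as is true for $a=0$. By \eqref{eq:summed}, $\sum_{k\ge n}\gamma_kG_k^2=\tO(n^{-a})$. So some $k\in[n,2n)$ has $G_k^2=\tO(n^{-a-(1-\beta)})$. By \eqref{eq:good} and part 2 of Proposition~\ref{prop:box},
\[
\cE_k\le\tO\big(n^{-a-(1-\beta)}+\sigma_n\big).
\]
By \eqref{eq:summed}, the same bound holds at all times from $2n$ on. We may therefore replace $a$ by $\min\{a+1-\beta,\beta/2\}$. After finitely many repetitions,
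\begin{equation}\label{eq:tail}
\sum_{k\ge n}\gamma_kG_k^2=\tO(\sigma_n).
\end{equation}

\emph{Step 4: the energy spent in a short window.} Let $\kappa=(1-\beta)/2$ and $h=\lceil n^{1-\kappa}\rceil$, so that $h\gamma_n\asymp n^\kappa$. By \eqref{eq:tail}, there are times $n_1\in[n-h,n)$ and $n_2\in(n,n+h]$ with $G_{n_i}^2=\tO(\sigma_nn^{-\kappa})$. Between these times, $\ell^\circ(\sigma_k)$ varies by $\tO(\sigma_nn^{-\kappa})$. Apply \eqref{eq:good} at $n_1$ and $n_2$, and \eqref{eq:summed} from $n_1$ to $n_2$ and from $n_1$ to $n$. For some $\kappa'>0$ we obtain
\begin{equation}\label{eq:window}
\sum_{n_1\le k<n_2}\gamma_kG_k^2=O(\sigma_nn^{-\kappa'}),\qquad l_n(\theta_n)\le\ell^\circ(\sigma_n)+O(\sigma_nn^{-\kappa'}).
\end{equation}

\emph{Step 5: leaving the box would cost more.} Fix a small $\epsilon$. Let $\tau>0$ be any number so small that, for large $k$, $G_k\le\tau$ implies $y_k\in\cB_{\epsilon/2}(\sigma_k)$. At such a time the step has length $O(\gamma_k)$, which is negligible compared with the width of the box. So the segment $[\theta_k,\theta_{k+1}]$ lies in $\psi(\cB_\epsilon(\sigma_k))$, where $\|\nabla^2l_k\|=\tO(1/\sigma_k)$. With the bound on $\partial_\sigma\nabla l_\gamma$ from Lemma~\ref{lem:basic}, this gives
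\[
|G_{k+1}-G_k|\le\tO(\sigma_k)+C/(k\sigma_k)=\tO(\sigma_k).
\]
Suppose that $n$ is large and $G_n>\tau$. Since $G_{n_1}<\tau/4$, there are at least $c/(\sigma_nL_n^C)$ times $k\in[n_1,n]$ with $G_k\ge\tau/2$. They contribute at least $c\sigma_n/L_n^C$ to the sum in \eqref{eq:window}, which is impossible. Hence $G_n\to0$. Part 3 of Proposition~\ref{prop:box} now gives the statement about the boxes.

\emph{Step 6: the rate.} Let the pair be stable, so that $F_s(0,z)-F_s(0,0)\asymp\|z\|^2$. Then \eqref{eq:value} and \eqref{eq:window} give $\|z_n\|^2=O(\sigma_n)$. In the box, $t_j=O(\sigma)$ for $j\in\cK$, and $s_jt_j=\sigma R+O(\sigma)$ for $j\in\cJ$. Since $\sigma R=\sqrt{\gamma\log(1/\gamma)}$, \eqref{eq:growth} gives \eqref{eq:rate}.
\end{proof}

\subsection{Unstable pairs separate nearby runs}

\begin{lemma}\label{lem:unstable}
Let $(\theta_*,s)$ be a critical pair that is not stable. There are $\epsilon>0$, $C_1$, $n_0$ and a unit vector $\mathbf e$ with the following property. Let $n\ge n_0$, and let $(\theta_k)$ and $(\theta_k')$ satisfy, for all $k\ge n$, both \eqref{eq:perturbed} and
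\begin{equation}\label{eq:lipnoise}
\|\varepsilon_k-\varepsilon_k'\|\le\epsilon\gamma_k\|\theta_k-\theta_k'\|+\omega_k,
\end{equation}
where $\omega_k/\gamma_k$ is non-negative and non-increasing. If $y_n-y_n'=\lambda\mathbf e$ with $|\lambda|>C_1\omega_n/\gamma_n$, then $y_k$ and $y_k'$ cannot both lie in $\cB_\epsilon(\sigma_k)$ for all $k\ge n$.
\end{lemma}

\begin{proof}
Suppose that they do. At time $k$, write
\[
\delta=y_k-y_k'=(\delta_t,\delta_z),\qquad a=H_{\sigma_k}\delta_t,\qquad b=H_z\delta_z,\qquad \mathcal N^2=\|a\|^2+\|b\|^2 .
\]
Then $\|\delta_t\|\le C\sigma_k\|a\|$, $\|\delta_z\|\le C\|b\|$ and $\mathcal N\le C$. The box is convex, so part 1 of Proposition~\ref{prop:box} gives
\begin{equation}\label{eq:graddiff}
\nabla\ell(y_k)-\nabla\ell(y_k')=\big(a+O(\epsilon\mathcal N+\|b\|),\ b+O(\epsilon\mathcal N)\big).
\end{equation}

Put $B(y,\Delta)=\int_0^1D\psi^{-1}(\psi(y)+\tau\Delta)\,\mathrm d\tau$, which is smooth. The recursion reads
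\[
y_{k+1}=y_k+B(y_k,\Delta_k)\Delta_k,\qquad\Delta_k=-\gamma_kB(y_k,0)^\top\nabla\ell(y_k)+\varepsilon_k=O(\epsilon\gamma_k).
\]
By the choice of $z$, $B(0,0)B(0,0)^\top=\operatorname{diag}(M_t,\mathbf I)$ with $M_t$ positive definite. Subtract the two recursions, and use \eqref{eq:lipnoise} and \eqref{eq:graddiff}. The difference $\delta^+$ at time $k+1$ satisfies
\begin{align*}
\delta_t^+&=\delta_t-\gamma_k\big[M_ta+O(\epsilon\mathcal N+\|b\|)\big]+O(\omega_k),\\
\delta_z^+&=\delta_z-\gamma_k\big[b+O(\epsilon\mathcal N)\big]+O(\omega_k).
\end{align*}

For a constant $K\ge1$, let $Q_k(\delta)=\inner{\delta_t}{H_{\sigma_k}\delta_t}+K\inner{\delta_z}{H_z\delta_z}$. The part of $Q_k(\delta^+)-Q_k(\delta)$ that is linear in $\delta^+-\delta$ equals
\[
-2\gamma_k\big[\inner a{M_ta}+K\|b\|^2\big]+\gamma_k\,O\big(\|a\|\|b\|+K\epsilon\mathcal N^2\big)+O(K\omega_k\mathcal N).
\]
Choose $K$ large and then $\epsilon$ small. This expression is then at most $-c\gamma_k\mathcal N^2+C\omega_k^2/\gamma_k$.

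The quadratic part is $o(\gamma_k\mathcal N^2+\omega_k^2/\gamma_k)$, because $\gamma_k\|H_{\sigma_k}\|\to0$. So is $Q_{k+1}(\delta^+)-Q_k(\delta^+)$, because $H_{\sigma_{k+1}}=(\mathbf I+O(1/k))H_{\sigma_k}$, $\|H_{\sigma_k}\delta_t^+\|\le C(\mathcal N+\omega_k/\gamma_k)$ and $1/k=o(\gamma_k)$. Finally $|Q_k(\delta)|\le C\mathcal N^2$. For $k\ge n_0$ we obtain
\[
Q_{k+1}(\delta^+)\le Q_k(\delta)-c\gamma_k|Q_k(\delta)|+C\omega_k^2/\gamma_k .
\]

Since the pair is not stable, one of three things happens: $-s_j\mu_j<0$ for some $j\in\cJ$, or $\bar H$ has a negative eigenvalue, or $H_z$ has one. So there is a fixed unit vector $\mathbf e$ with $Q_k(\mathbf e)\le-c'<0$ for all large $k$. If $C_1$ is large, then $Q_n(\lambda\mathbf e)<-(2C/c)(\omega_n/\gamma_n)^2$. By induction, $Q_k(y_k-y_k')$ stays negative, and its modulus grows by a factor of at least $1+c\gamma_k/2$ at each step. This contradicts $\mathcal N\le C$.
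\end{proof}

\subsection{The ideal algorithm}

\begin{proof}[Proof of part 1]
Fix a critical pair that is not stable, take $\epsilon$ and $n_0$ from Lemma~\ref{lem:unstable}, and let $n\ge n_0$. Consider the set of values of $y_n$ for which the run \eqref{eq:ideal} stays in $\cB_\epsilon(\sigma_k)$ for all $k\ge n$. This set is closed. By Lemma~\ref{lem:unstable} with $\omega_k=0$, it meets each line parallel to $\mathbf e$ at most once, so it is null. By Lemma~\ref{lem:basic}, the corresponding set of starting points is null.

There are countably many critical pairs, by Lemma~\ref{lem:isolated}, and countably many $n$. Hence, for almost every $\theta_0$ with a bounded run, the pair in Proposition~\ref{prop:capture} is stable. That proposition and Lemma~\ref{lem:isolated} give the conclusion. At a stable pair, $\mu_*>0$ if and only if $\cJ\ne\emptyset$, that is, if and only if $l$ is discontinuous at $\theta_*$.
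\end{proof}

\begin{proof}[Proof of part 2]
Let $\theta_*$ be a local minimiser. Approaching it from the low side of every jump, we find points off the walls that tend to $\theta_*$ and at which $l$ tends to $l(\theta_*)$. Near each of them, $l_\gamma\to l$ uniformly. We also have $l_\gamma\ge l(\theta_*)-o(1)$ uniformly on a small ball around $\theta_*$. As in \citet{ENW95}, the minimisers of $l_\gamma+\|\cdot-\theta_*\|^2$ on this ball therefore tend to $\theta_*$, and $\nabla l_\gamma\to0$ along them. By Lemma~\ref{lem:small}, $\theta_*$ is critical. So local minimisers are isolated, and hence strict.

Choose $\rho>0$ such that $\theta_*$ is the only critical point, and the only minimiser of $l$, in $\Ball(\theta_*,3\rho)$. By lower semi-continuity, there is $c>0$ such that $l_\gamma\ge l(\theta_*)+2c$ on $\{\rho\le\|\theta-\theta_*\|\le2\rho\}$ for small $\gamma$. There is also a non-empty open set $U\subset\Ball(\theta_*,\rho)$ on which $l_\gamma\le l(\theta_*)+c$ for small $\gamma$.

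The steps are $O(\sigma_n)$, and the errors in \eqref{eq:energy} are summable. So, for large $n$, a run with $\theta_n\in U$ never leaves $\Ball(\theta_*,\rho)$ afterwards. It converges to $\theta_*$ by Proposition~\ref{prop:capture}. By Lemma~\ref{lem:basic}, $\{\theta_0\colon\theta_n\in U\}$ is open and non-empty.
\end{proof}

\subsection{The Monte Carlo algorithm}

Let $T_{\gamma_n}(\theta)+\varepsilon_n(\theta)$ be the right-hand side of \eqref{eq:mc} when $\theta_n=\theta$. The random map $\varepsilon_n$ may be discontinuous, but its increments are small.

\begin{lemma}\label{lem:mc}
Let $D$ be compact. For large $n$ and each pair $\theta,\theta'\in D$, with probability at least $1-n^{-2}$,
\[
\|\varepsilon_n(\theta)\|=\tO\Big(\frac{\sigma_n}{\sqrt{N_n}}\Big),\qquad
\|\varepsilon_n(\theta)-\varepsilon_n(\theta')\|=\tO\Big(\sqrt{\frac{\sigma_n\|\theta-\theta'\|}{N_n}}+\frac{\sigma_n}{N_n}\Big).
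\]
The constants do not depend on $\theta$ and $\theta'$.
\end{lemma}

\begin{proof}
Drop the index $n$, and let $V(\theta)=e^{-l(\theta+\sigma Z)}(1,Z)\ind\{\|Z\|\le L\}$, so that $V=\tO(1)$. Since $L\asymp\log n$, both the bias caused by the truncation and the probability that it affects a sample are smaller than any power of $1/n$.

Put $\delta=\|\theta-\theta'\|$. We claim that $\E\|V(\theta)-V(\theta')\|^2=\tO(\delta/\sigma)$. This is trivial for $\delta\ge\sigma$. For $\delta<\sigma$, the difference is $\tO(\delta)$ unless $\theta+\sigma Z$ is within $\delta$ of a wall, and this has probability $\tO(\delta/\sigma)$ on $\|Z\|\le L$.

Let $\bar V=\E V$, and let $\bar V+\Delta$ be the empirical mean of $V$. By Bernstein's inequality, with probability at least $1-n^{-3}$,
\[
\|\Delta(\theta)\|+\|\Delta(\theta')\|=\tO(N^{-1/2}),\qquad\|\Delta(\theta)-\Delta(\theta')\|=\tO\big(\sqrt{\delta/(\sigma N)}+1/N\big).
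\]
Up to the truncation, $\varepsilon=\sigma[q(\bar V+\Delta)-q(\bar V)]$ with $q(v_0,v)=v/v_0$. The vector $\bar V$ is bounded, and its first coordinate is bounded away from zero. Hence $\|\varepsilon\|\le C\sigma\|\Delta\|$ and
\[
\|\varepsilon(\theta)-\varepsilon(\theta')\|\le C\sigma\big(\|\Delta(\theta)-\Delta(\theta')\|+\|\Delta(\theta)\|\,\|\bar V(\theta)-\bar V(\theta')\|\big).
\]
The claim gives $\|\bar V(\theta)-\bar V(\theta')\|=\tO(\sqrt{\delta/\sigma})$, which completes the proof.
\end{proof}

\begin{proof}[Proof of part 3]
Since $\alpha>1+\beta/2$, the first bound of Lemma~\ref{lem:mc} implies \eqref{eq:perturbed} for large $n$. By the Borel--Cantelli lemma, Proposition~\ref{prop:capture} applies to almost every bounded run. It remains to exclude a given critical pair that is not stable. Take $\epsilon$ and $\mathbf e$ from Lemma~\ref{lem:unstable}, and let
\[
q_n(y)=\Pb\big(y_k\in\cB_\epsilon(\sigma_k)\text{ for all }k>n\mid y_n=y\big).
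\]
Let $n$ be large, $y\in\cB_{\epsilon/2}(\sigma_n)$ and $y'=y+c_1\sigma_nN_n^{-1/2}\mathbf e$, where $c_1>0$ is small. Then $y'\in\cB_\epsilon(\sigma_n)$. We compare the runs from $y$ and $y'$ in two ways.

First, by Pinsker's inequality, the laws of the two samples $(X_n^i)_{i\le N_n}$ are within total variation distance $\sqrt{N_n}\|\psi(y)-\psi(y')\|/(2\sigma_n)\le1/4$. The next iterate is a function of the sample, so
\[
q_n(y)\le q_n(y')+1/4 .
\]

Second, drive both runs with the same variables $Z_k^i$. Choose $0<\iota<\alpha/2-2\beta$ and put $\omega_k=(1+k)^{\iota-\alpha}/\sigma_k$. By Young's inequality, the second bound of Lemma~\ref{lem:mc} implies \eqref{eq:lipnoise} for large $k$. Apply that lemma at each time, conditionally on the past. Outside an event of probability $O(1/n)$, conditions \eqref{eq:perturbed} and \eqref{eq:lipnoise} hold for as long as both runs remain in the boxes. The sequence $\omega_k/\gamma_k$ decreases and is $o(\sigma_kN_k^{-1/2})$. So Lemma~\ref{lem:unstable} gives
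\[
q_n(y)+q_n(y')\le1+O(1/n).
\]

Together, these inequalities give $q_n\le3/4$ on $\cB_{\epsilon/2}(\sigma_n)$ for large $n$. For fixed $n'$, let $E$ be the event that $y_k\in\cB_{\epsilon/2}(\sigma_k)$ for all $k\ge n'$. Then $\Pb(E\mid\theta_0,\dots,\theta_n)\le3/4$ for all large $n$. By L\'evy's zero--one law, $\Pb(E)=0$. A countable union over $n'$ and over the critical pairs completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Affine scores, classification and AUC}

With affine walls, boundedness can be checked in advance. If, moreover, the smooth part is strictly convex and the jumps are constant, local minimality of the limit needs no genericity.

\begin{prop}\label{prop:affine}
Let $l$ be of the form \eqref{eq:class} with affine non-constant $g_j$, without assuming \textup{(A1)} or \textup{(A2)}. Consider any run of \eqref{eq:ideal}, or almost any run of \eqref{eq:mc} with $N_n=\lceil(1+n)^\alpha\rceil$ and $\alpha>1+\beta/2$.
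\begin{enumerate}
\item Suppose that $\nabla f$ and the $\nabla f_j$ are bounded, each $f_j$ is bounded on $\Sigma_j$, and $l(x)\to\infty$ as $\|x\|\to\infty$. Then the run is bounded.
\item Suppose that $f$ is strictly convex and the $f_j$ are positive constants. If the run is bounded, it converges to a strict local minimiser of $l$.
\end{enumerate}
\end{prop}

\begin{proof}
Under the assumptions of part 1, $|l(x)-l(x')|\le C(1+\|x-x'\|)$. Replace $l$ by $l-l(\theta)$ in the proofs of Lemmas~\ref{lem:basic} and~\ref{lem:dilation} and of the first bound of Lemma~\ref{lem:mc}, none of which needs (A1) here. The constants are then uniform over $\theta\in\R^d$, and $|l_\gamma-l|\le C$. So \eqref{eq:energy} holds for all large $n$, wherever the iterates are. Thus $l(\theta_n)$ is bounded above, and the run is bounded.

For part 2, suppose that $\nabla l_\gamma(\theta)\to0$ along a sequence with $\theta\to\theta_*$ and $\gamma\to0$. Let $P=\{x\colon g_j(x)\le0\text{ for all }j\in\cA\}$, and let $v\in P-\theta_*$. Near $\theta_*$ the function $l-f$ is non-increasing in the direction $v$, so $\partial_ve^{-l}\ge-e^{-l}\partial_vf$ there in the sense of distributions. This gives $\partial_vl_\gamma(\theta)\le\partial_vf(\theta_*)+o(1)$, and hence $\partial_vf(\theta_*)\ge0$.

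So $\theta_*$ is the unique minimiser of $f$ on $P$. It is a strict local minimiser of $l$, because $l$ jumps up outside $P$. There are finitely many such points, so Step 1 of the proof of Proposition~\ref{prop:capture} applies with them in place of the critical points.
\end{proof}

\begin{example}
Let $a_1,\dots,a_m\ne0$, $\|v\|_\infty<\lambda$, and
\[
l(x)=\sum_{i=1}^m\ind\{\inner{a_i}x>b_i\}+\lambda\|x\|_1+\inner vx .
\]
This is a penalised classification error when the $a_i$ are signed covariates. It is a penalised AUC risk with margins when they are differences of covariates. Assumption (A1) holds for almost every $b$, since a common point of linearly dependent walls imposes a non-trivial linear equation on $b$. Then (A2) holds for almost every $v$. Runs are bounded by Proposition~\ref{prop:affine}, so Theorem~\ref{thm:main} holds without the boundedness condition.
\end{example}

\subsection{A non-additive counterexample}

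\begin{prop}\label{prop:counter}
Let $f$ be a bounded smooth function on $\R^2$, equal to $x_1+x_2$ on $[-1,1]^2$. Off the axes let
\[
l(x)=f(x)+(\log2)\big(\ind\{x_1<0\}+\ind\{x_2<0\}-3\,\ind\{x_1<0\}\ind\{x_2<0\}\big),
\]
and on the axes take the smallest limiting value. For a non-empty open set of starting points, \eqref{eq:ideal} converges to $0$, which is not a local minimiser of $l$.
\end{prop}

\begin{proof}
We have $l(-\tau,-\tau)=l(0)-2\tau$ for small $\tau>0$, so $0$ is not a local minimiser. Put $w_i=\theta^i/\sigma-\sigma$, where $\theta^i$ is the $i$th coordinate of $\theta$, and let $q_i=\Phi(-w_i)$. Completing the square gives, on $[0,1/2]^2$,
\[
T_\gamma(\theta)^i=\theta^i-\gamma+\sigma\varphi(w_i)\,\frac{1/2-2q_{3-i}}{1-(q_1+q_2)/2+2q_1q_2}+O(e^{-c/\gamma}).
\]
On $[3\sigma,1/2]^2$, for small $\sigma$, the fraction lies in $[1/8,1]$. So each coordinate changes by an amount between $-2\gamma$ and $\sigma$. It increases if it is at most $4\sigma$, and decreases by at least $\gamma/2$ if it is at least $\sigma L$.

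Hence, for large $n$, a run with $\theta_n\in(3\sigma_n,1/2)^2$ stays in $[3\sigma_k,1/2]^2$ for $k\ge n$. It converges to $0$, because $\sum_k\gamma_k=\infty$. The proof of Lemma~\ref{lem:basic} shows that $\theta_0\mapsto\theta_n$ is a diffeomorphism for this objective too.
\end{proof}

This objective satisfies the assumptions of \citet[Theorem 1]{ACFG24}, and its two walls are transversal. The same proof works after a shift of the thresholds or a small tilt, so these perturbations do not remove the failure. The run is held back by two upward jumps, and the lower quadrant behind their corner has too little Gaussian mass to attract it.

\section{Discussion}\label{sec:discussion}

\subsection{The assumptions}

Theorem~\ref{thm:main} concerns generic objectives. It does not cover the unperturbed AUC risk, which is piecewise constant and whose walls need not be transversal. Part 2 of Proposition~\ref{prop:affine} covers this risk for affine scores once a smooth strictly convex penalty is added, but it does not assert that $l(\theta_n)\to l(\theta_*)$. Proposition~\ref{prop:counter} shows that some restriction on the interaction between walls is necessary. We do not know the weakest one.

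\subsection{The implementation}

The exponent $\alpha$ in Theorem~\ref{thm:main} has not been optimised. Our proof bounds the Monte Carlo error at each step and uses no cancellation between steps. The theorem makes no claim about a fixed sample size, quasi-Monte Carlo points, or the adaptive rescaling of $l$ used in the experiments of \citet{ACFG24}.

\appendix

\section{Notation}\label{sec:notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm, and $\Ball(\theta,r)$ is a closed ball. $\mathrm dS$ is surface measure, which is counting measure when $d=1$.
\item $c$ and $C$ are positive constants that may change from line to line. They may depend on $l$, on the schedule, and on the compact set or point considered. We write $a\asymp b$ when $ca\le b\le Ca$.
\item $\sigma=\sqrt\gamma$, $L=\log(1/\sigma)$ and $R=\sqrt{2L}$. An index $n$ means that $\gamma=\gamma_n$.
\item $\tO(a)$ is a quantity whose norm is at most $CL^Ca$ for small $\sigma$.
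\item $u=e^{-l_\gamma}$, $\ell=l_\gamma\circ\psi$ and $G_n=\|\nabla l_n(\theta_n)\|$.
\item $\varphi$ and $\Phi$ are the density and distribution function of $\mathcal N(0,1)$.
\end{itemize}

\end{document}
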